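# Exact MRE Inference in Hidden Markov Models and Other Networks of Small Blanket Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Relevant Explanation (MRE) asks for the partial instantiation of the target variables of a Bayesian network that maximizes the Generalized Bayes Factor (GBF). Existing exact algorithms decompose the network into target blankets. In a hidden Markov model (HMM) this decomposition is as fine as possible, so we ask whether MRE has an analogue of the Viterbi algorithm. We give an exact algorithm that uses $(nd)^{O(\kappa+\log n)}$ steps and inference calls, up to a factor polynomial in the input length $N$. Here $n$ is the number of targets, $d$ bounds their numbers of states, and $\kappa$ is the largest blanket of a connected set of targets. HMMs have $\kappa\le2$, so they are solved in time $N^{O(\log N)}$. Even for binary HMMs with time-varying tables, a polynomial algorithm would imply FPT = W[1], and time $2^{O((\log N)^{2-\delta})}$ with $0<\delta\le1$ would solve 3-SAT with $\mu$ clauses in time $2^{O(\mu^{1-\delta/2})}$. Finally, for networks of bounded treewidth, we classify every minor-closed restriction on the graph that links the targets. MRE is polynomial, or quasi-polynomial and as hard as on HMMs, or NP-complete.

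## 1. Introduction

A Bayesian network can account for observed evidence by naming states of some unobserved target variables. Maximum a Posteriori assignment (MAP) names a state for every target. Most Relevant Explanation (MRE) also decides which targets to mention, by maximizing the Generalized Bayes Factor (GBF) over all partial instantiations (Yuan, Lim, & Lu, 2011b).

Zhu and Yuan (2016) gave the first exact MRE algorithms other than exhaustive search. They split the evidence into groups, each shielded from the rest of the network by a *target blanket*, and combine calculations on the blankets into an upper bound for branch-and-bound search. The bound is cheap when the blankets are small, and it loses accuracy when they overlap.

This paper asks what the best possible decomposition is worth. In a hidden Markov model (HMM) whose hidden variables are the targets, each blanket is a single target and no two blankets overlap. Inference is easy, and MAP is solved by dynamic programming (Viterbi, 1967). Is there such an algorithm for MRE?

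The answer turns out to be quasi-polynomial. Two things stand in the way of dynamic programming. GBF is not a product of local terms, and summing out a pruned target changes the blankets. We handle the first by mapping each explanation to a point of the plane, where only the vertices of a convex polygon matter. We handle the second with the *blanket width* $\kappa$, the largest blanket that a connected set of pruned targets can have. The resulting exact algorithm uses $(nd)^{O(\kappa+\log n)}$ steps and inference calls, up to a factor polynomial in the input length (Theorem 1). It also solves a network that consists of independent parts at a cost exponential only in the number of targets of the largest part.

We then give evidence that the logarithm in the exponent is necessary. The $k$-Clique problem on $m$ vertices reduces in time $2^{O(k)}m^{O(1)}$ to MRE on a binary HMM with time-varying tables (Theorem 3). Thus MRE on HMMs is not polynomial unless FPT = W[1], and it is not NP-hard unless NP has quasi-polynomial algorithms. In the hard instances the evidence leaves almost no doubt about the hidden states. All the difficulty lies in choosing which of them to mention.

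Replacing the chain by a star makes MRE NP-hard (Theorem 5). For networks of bounded treewidth and minor-closed restrictions on the graph that links the targets, chains and stars are the only obstacles to a polynomial algorithm (Theorem 6).

Section 2 reviews MRE and earlier work. Section 3 develops the algorithm. Section 4 proves the lower bound for HMMs, and Section 5 gives the classification. Section 6 concludes.

## 2. Background

This section fixes notation and describes the results on which we build.

### 2.1 Bayesian Networks and Most Relevant Explanation

The input is a Bayesian network with explicit rational probability tables, a set $\mathbf M$ of $n$ targets with at most $d$ states each, and evidence $\mathbf e$ of positive probability on a set $\mathbf E$ of other nodes. Its length in bits is $N$. By the *moral graph* we mean the graph obtained by keeping $\mathbf M\cup\mathbf E$ and their ancestors, joining parents of a common child, and dropping directions.

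For a partial instantiation $\mathbf x$ of $\mathbf M$, we write $p(\mathbf x)$ for its prior probability and $q(\mathbf x)=p(\mathbf x\mid\mathbf e)$ for its posterior probability. An *inference call* returns one such number. It takes polynomial time when the moral graph has bounded treewidth (Koller & Friedman, 2009).

**Definition 1.** *An* explanation *is a partial instantiation $\mathbf x$ of $\mathbf M$ with $0<p(\mathbf x)<1$. Its score is*

$$GBF(\mathbf x;\mathbf e)=\frac{p(\mathbf e\mid\mathbf x)}{p(\mathbf e\mid\bar{\mathbf x})}=\frac{1/p(\mathbf x)-1}{1/q(\mathbf x)-1},\tag{1}$$

*which is $0$ if $q(\mathbf x)=0$ and $\infty$ if $q(\mathbf x)=1$.* MRE *is the problem of finding an explanation of maximum score. Its decision version asks whether some score exceeds a given rational number.*

We assume that an explanation exists. Targets that an explanation omits are *pruned*. A *sensor* is an observed leaf whose only parent is a target. An *HMM* is a directed chain of targets, each with one sensor. Its tables may vary along the chain.

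### 2.2 Existing Methods for Solving MRE

Yuan, Lim, and Littman (2011a) proved that MRE is NP-hard and that its restriction to explanations of a prescribed size is $\mathrm{NP}^{\mathrm{PP}}$-complete. They also proposed local search and Markov chain Monte Carlo methods. Zhu and Yuan (2015) studied beam search. These methods do not guarantee an optimal explanation.

The exact algorithms of Zhu and Yuan (2016) search a tree of up to $(d+1)^n-1$ explanations breadth first. They can take exponential time even on independent targets. Take $n$ fair bits, each with a sensor of accuracy $3/4$ that reads 1. The best explanations of size $j$ set $j$ bits to 1 and score $(2^j-1)/((4/3)^j-1)$, which increases with $j$. Each of them that omits the last target has a descendant better than everything generated so far. No valid bound can discard these $2^{n-1}-1$ states. We know of no earlier exact MRE algorithm with a subexponential guarantee for HMMs.

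### 2.3 Parametric Shortest Paths

Suppose that each arc of a directed acyclic graph with $W$ nodes carries a vector in the plane. The convex hull of the sums along source–sink paths has $W^{O(\log W)}$ vertices (Gusfield, 1980). Nikolova, Kelner, Brand, and Mitzenmacher (2006) used this fact to maximize a quasi-convex function over paths. Section 3 applies their strategy to GBF.

Carstensen (1983) showed that the hull can have $W^{\Omega(\log W)}$ vertices. Her construction was refined by Mulmuley and Shah (2001) and by Gajjar and Radhakrishnan (2019). Section 4.2 adapts its three-copy recursion. These constructions use wide graphs, whereas a binary HMM has only two states at each time. Section 4.3 obtains the missing width from the choice of which targets to prune.

## 3. An Exact Algorithm Based on the Blanket Graph

We first define the structural parameter. We then show that GBF is maximized at a vertex of a polygon, and that this polygon can be assembled from shortest path calculations.

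### 3.1 Blanket Graph and Blanket Width

**Definition 2.** *The* blanket graph *$H$ has vertex set $\mathbf M$. Two targets are adjacent if the moral graph joins them by a path with no target in its interior. For a connected set $\mathbf R$ of vertices of $H$, the* blanket *$TB(\mathbf R)$ is the set of vertices outside $\mathbf R$ with a neighbor in $\mathbf R$. The* blanket width *$\kappa$ is the largest size of such a blanket, or $1$ if $H$ has no edges.*

Each minimal target blanket of Zhu and Yuan (2016) is a clique of $H$. If the targets in $\mathbf R$ are pruned, they are summed out like auxiliary nodes, and $TB(\mathbf R)$ is the set that shields them from the other targets. For an HMM, $H$ is a path and $\kappa\le2$.

**Lemma 1.** *Separation in $H$ implies conditional independence under both $p$ and $q$.*

*Proof.* The scope of each table is a clique of the moral graph. It therefore meets at most one component of the graph induced by the non-targets. For each such component, multiply the tables that meet it and sum out its variables, with or without fixing the evidence. The result is a factor on a clique of $H$. Thus $p$ and $q$ factorize over the cliques of $H$, which implies the global Markov property (Koller & Friedman, 2009). □

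Graphs of small blanket width consist mostly of paths. The proof below is the dead-leaf argument of Kleitman and West (1991).

**Lemma 2.** *Let $\mathbf K$ be a component of $H$. Let $\mathbf J$ consist of one arbitrary vertex $v$ of $\mathbf K$ and all its vertices of degree at least three. Then $|\mathbf J|\le4\kappa$, and $\mathbf K\setminus\mathbf J$ consists of at most $5\kappa$ paths.*

*Proof.* Assume $|\mathbf K|\ge2$, and grow a connected set $\mathbf R$ from $\{v\}$. Call a vertex *covered* if it lies in $\mathbf R\cup TB(\mathbf R)$. Call a vertex of $TB(\mathbf R)$ *dead* if all its neighbors are covered. At the start, at most $2|TB(\mathbf R)|$ vertices are covered. While some vertex is uncovered, apply the first case that fits.

- **Case 1:** Some $u\in TB(\mathbf R)$ has $j\ge2$ uncovered neighbors. Add $u$ to $\mathbf R$. This covers $j$ vertices and enlarges the blanket by $j-1$.
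- **Case 2:** Some $u\in TB(\mathbf R)$ has one uncovered neighbor $w$, and $w$ has $j\ge2$ uncovered neighbors. Add $u$ and $w$. This covers $j+1$ vertices and enlarges the blanket by $j-1$.
- **Case 3:** Otherwise, add some $u\in TB(\mathbf R)$ that has one uncovered neighbor $w$. This covers only $w$ and preserves the size of the blanket. If $w$ has degree at least three, it has a second neighbor in $TB(\mathbf R)$, and that neighbor becomes dead.

The start and Cases 1 and 2 cover at most $3\kappa$ vertices in total. Dead vertices never leave the blanket, so Case 3 covers at most $\kappa$ vertices of $\mathbf J$. Hence $|\mathbf J|\le4\kappa$.

The components of $\mathbf K\setminus\mathbf J$ are paths, since $\mathbf K$ is connected and their vertices have degree at most two in $H$. The set $\mathbf J$ becomes connected after adding at most $|\mathbf J|-1$ of these paths. Each remaining path meets the blanket of that connected set, so at most $\kappa$ remain. □

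We call the members of $\mathbf J$ *junctions* and the paths *strands*.

### 3.2 A Convex Formulation of GBF

The *point* of an instantiation $\mathbf x$ with $q(\mathbf x)>0$ is $(-\ln p(\mathbf x),-\ln q(\mathbf x))$. For $\lambda\ge1$ and $a,b\ge0$, define

$$\Phi_\lambda(a,b)=a-\ln\bigl(1+\lambda(\exp(b)-1)\bigr).$$

**Lemma 3.** *The function $\Phi_\lambda$ is convex. It changes by at most $(1+\lambda)\delta$ when each argument changes by at most $\delta$. If $\mathbf x$ is an explanation with $0<q(\mathbf x)<1$ and point $(a,b)$, then*

$$GBF(\mathbf x;\mathbf e)>\lambda\iff p(\mathbf x)\Bigl(1+\lambda\bigl(1/q(\mathbf x)-1\bigr)\Bigr)<1\iff\Phi_\lambda(a,b)>0.\tag{2}$$

*Proof.* The logarithmic term has derivative $\lambda/(\lambda-(\lambda-1)\exp(-b))$. This is nonincreasing in $b$ and lies in $[1,\lambda]$, which gives the first two claims. Rearranging Equation 1 and taking logarithms gives the third. □

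So if any point beats a score $\lambda\ge1$, then some vertex of the convex hull of all points beats it too. Points add over the components of $H$, by Lemma 1. The hull for the whole network is therefore the Minkowski sum of the hulls for the components.

### 3.3 Skeletons and Trellises

Fix a component $\mathbf K$ and orient each strand. The *skeleton* of a partial instantiation of $\mathbf K$ is its restriction to the junctions and to the first and last instantiated targets of each strand. By Lemma 2, a skeleton has at most $14\kappa$ targets. The empty instantiation is allowed.

Fix a skeleton $\mathbf y$ with $q(\mathbf y)>0$. Suppose that it instantiates two targets $Y_i,Y_j$ of a strand $Y_1,Y_2,\ldots$, where $i<j$. The *trellis* of this strand has source $(i,y_i)$, sink $(j,y_j)$, and a node $(h,u)$ for each $i<h<j$ and each state $u$ of $Y_h$. For $h<h'$, there is an arc from $(h,u)$ to $(h',u')$ whenever $q(Y_h=u,Y_{h'}=u',Y_j=y_j)>0$. Its two weights are

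$$p(Y_{h'}=u'\mid Y_h=u,\ Y_j=y_j)\quad\text{and}\quad q(Y_{h'}=u'\mid Y_h=u,\ Y_j=y_j).$$

An arc that skips positions prunes the targets at those positions.

**Lemma 4.** *The instantiations $\mathbf x$ of $\mathbf K$ with skeleton $\mathbf y$ and $q(\mathbf x)>0$ correspond bijectively to the choices of one source–sink path in each trellis. The probability $p(\mathbf x)$ is $p(\mathbf y)$ times the product of the first weights on these paths. The same holds for $q$ and the second weights.*

*Proof.* Start from $\mathbf y$ and add the other targets of $\mathbf x$, strand by strand and in increasing order. Suppose that $Y_{h'}$ is added and $Y_h$ is the preceding instantiated target on its strand. The targets strictly between $Y_h$ and $Y_j$ have degree two, and none has been added yet. Hence $\{Y_h,Y_j\}$ separates $Y_{h'}$ from all other targets added so far.

By Lemma 1, the posterior probability stays positive exactly when the arc is present, and the two probabilities are then multiplied by its weights. Arcs into the sink have weights 1. □

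### 3.4 Compiling the Polygon

Give each arc the vector of negative logarithms of its weights. For nodes $\alpha,\beta$ of a trellis, let $P_j(\alpha,\beta)$ be the convex hull of the sums along paths from $\alpha$ to $\beta$ with at most $2^j$ arcs. We allow the empty path when $\alpha=\beta$. Then

$$P_{j+1}(\alpha,\beta)=\operatorname{conv}\bigcup_\gamma\bigl(P_j(\alpha,\gamma)+P_j(\gamma,\beta)\bigr).\tag{3}$$

Algorithm 1 combines these polygons. With each vertex it stores one instantiation that produces it, called its *witness*. The logarithms are rounded as specified in the proof of Theorem 1, and all other arithmetic is exact.

---

**Algorithm 1** Exact MRE by Polygon Compilation

**Input:** a Bayesian network, targets $\mathbf M$, and evidence $\mathbf e$.
**Output:** an explanation of maximum score.

1. If some explanation with one target has posterior probability 1, return it.
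2. For each component $\mathbf K$ of $H$ and each skeleton $\mathbf y$ of $\mathbf K$ with $q(\mathbf y)>0$, compute the source–sink polygon of each trellis by Equation 3. Let $P_{\mathbf y}$ be the Minkowski sum of these polygons and the point of $\mathbf y$.
3. For each $\mathbf K$, let $P_{\mathbf K}$ be the convex hull of its polygons $P_{\mathbf y}$.
4. Let $P$ be the Minkowski sum of the polygons $P_{\mathbf K}$.
5. Score all explanations with one target and all explanations that are witnesses of vertices of $P$. Return the best.

---

**Theorem 1.** *Suppose that the blanket width is $\kappa$ and that each component of $H$ has at most $c$ targets, where $c\ge2$. Then MRE can be solved exactly with*

$$\min\bigl\{(cd)^{O(\kappa+\log c)},\ (d+1)^c\bigr\}\cdot N^{O(1)}$$

*bit operations and inference calls.*

*Proof.* We first fix the precision. Let $D\le2^N$ be the product of the denominators of all table entries. Every prior probability is a multiple of $1/D$. Every posterior probability is a ratio of integers at most $D$, and every finite score is a ratio of integers at most $D^2$.

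Put $\delta=D^{-6}/5$. By Lemma 4, each point is a sum of at most $2n$ vectors of skeletons and arcs. Round their coordinates to nonnegative dyadic numbers of $O(N)$ bits, with error at most $\delta/(2n)$. Each rounded point is then within $\delta$ of the true point in both coordinates, and $P$ is the convex hull of the rounded points.

Next we prove correctness. If Step 1 returns, the score is infinite. Otherwise $q(\mathbf x)=1$ implies $p(\mathbf x)=1$, as one sees by considering each target of $\mathbf x$ separately. All scores are then finite, and any witness that is not an explanation has true point $(0,0)$.

Let $\lambda$ be the score returned. Some target is not constant under the prior, and one of its states satisfies $q\ge p>0$. Hence $1\le\lambda\le D^2$. By Lemma 3, $\Phi_\lambda\le0$ at the true point of each witness. Therefore $\Phi_\lambda\le2D^2\delta$ at each vertex of $P$, and by convexity on all of $P$. It follows that

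$$\Phi_\lambda\le4D^2\delta<D^{-4}$$

at every true point.

Suppose that some explanation scores more than $\lambda$. The product in Equation 2 is then a rational number below 1 with denominator at most $D^4$. Its negative logarithm is $\Phi_\lambda$, so $\Phi_\lambda\ge D^{-4}$ at that point. This is a contradiction.

Finally we count operations. A Minkowski sum of convex polygons has at most as many vertices as its summands have together. A trellis has at most $cd$ nodes, so each round of Equation 3 multiplies the largest number of vertices by at most $2cd$. Only $\lceil\log_2c\rceil$ rounds are needed. Each component has at most $(cd+1)^{14\kappa}$ skeletons, so $P$ has at most

$$n\cdot(cd+1)^{14\kappa}\cdot5\kappa\cdot(2cd)^{\lceil\log_2c\rceil}$$

vertices. Planar hulls and Minkowski sums take nearly linear time, which gives the first bound. For the second, compute each $P_{\mathbf K}$ directly from the at most $(d+1)^c$ partial instantiations of $\mathbf K$. □

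**Corollary 2.** *MRE on an HMM with $n$ targets of at most $d$ states can be solved exactly in time $(nd)^{O(\log n)}N^{O(1)}$.*

## 4. A Lower Bound for Hidden Markov Models

The reduction has three parts. Sensors turn MRE into a problem of choosing a set of targets with additive costs. Cliques are encoded as zeros of a function on integer sequences. A binary Markov chain then makes the chosen set spell out such a sequence.

### 4.1 Assigning Costs with Sensors

Consider a Bayesian network whose nodes are binary targets and whose table entries are all positive. Give each target $X_i$ a positive rational cost $w_i$. For a nonempty set $S$ of targets, let $p(S)$ be the probability that they all equal 1, let $w(S)$ be their total cost, and put

$$\Psi(S)=p(S)\bigl(1+w(S)\bigr).$$

**Lemma 5.** *Given such a network, its costs, and a rational $\eta>0$, one can in polynomial time attach a binary sensor to each target and compute $\lambda$ with the following properties. If $\Psi(S)\le1-\eta$ for some nonempty $S$, then some explanation scores more than $\lambda$. If $\Psi(S)\ge1+\eta$ for all nonempty $S$, then none does.*

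*Proof.* Choose an integer $\Gamma\ge2$ of polynomial length such that $\Gamma\ge1/\eta$, $\Gamma\ge w(\mathbf M)$, and every full instantiation has prior probability at least $1/\Gamma$. The last condition can be ensured using the product of the smallest entries of the tables. Put $\tau=\Gamma^{-10}$ and $\lambda=1/\tau$.

Let $\mathbf m_T$ be the full instantiation whose zeros form the set $T$, and put

$$\theta_i=\tau w_i\,p(\mathbf m_\emptyset)/p(\mathbf m_{\{i\}})\le\tau\Gamma^2.$$

The sensor of $X_i$ reports the wrong value with probability $\theta_i/(1+\theta_i)$. The evidence is that all sensors read 1. Then $q(\mathbf m_T)$ is proportional to

$$\omega(T)=\frac{p(\mathbf m_T)}{p(\mathbf m_\emptyset)}\prod_{i\in T}\theta_i.$$

We have $\omega(\emptyset)=1$ and $\omega(\{i\})=\tau w_i$. Moreover,

$$\sum_{|T|\ge2}\omega(T)\le(\tau\Gamma^2)^2\Gamma=\tau\Gamma^{-5},\qquad\sum_{T\ne\emptyset}\omega(T)\le2\tau\Gamma.$$

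An explanation that contains a zero has posterior odds at most $2\tau\Gamma$ and prior probability at least $1/\Gamma$. Its score is at most $2\tau\Gamma^2<\lambda$.

Any other explanation $\mathbf x$ sets some nonempty $S$ to 1. Then $1/q(\mathbf x)-1$ is the total weight of the sets $T$ that meet $S$, divided by the total weight of those that do not. Therefore

$$\frac{w(S)}{1+2\tau\Gamma}\le\lambda\bigl(1/q(\mathbf x)-1\bigr)\le w(S)+\Gamma^{-5}.$$

The middle expression is within $\Gamma^{-5}<\eta$ of $w(S)$. So the product in Equation 2 differs from $\Psi(S)$ by less than $\eta$, and both claims follow. □

### 4.2 Encoding Cliques in Integer Sequences

We need a function that involves only neighboring entries of a sequence, apart from one subtracted square. The sequence records a register to which $k$ numbers are repeatedly added and from which they are subtracted. A product of two of these numbers is recovered as a difference of terms before and after an addition, an idea familiar from Ben-Or and Cleve (1992).

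**Lemma 6.** *Given a simple graph on $m$ vertices and $k\ge2$, let $L=3^k-1$. In time $2^{O(k)}m^{O(1)}$ one can compute an integer $Z=O(km^3)$ and integers $f_t(z)$, $g_t$, $h_t$ such that*

$$F(\mathbf z)=\sum_{t=0}^Lf_t(z_t)+\sum_{t=1}^Lg_tz_{t-1}z_t-\Bigl(\sum_{t=0}^Lh_tz_t\Bigr)^2\tag{4}$$

*is nonnegative on $\{0,\ldots,Z\}^{L+1}$, and has a zero there if and only if the graph has a $k$-clique.*

*Proof.* Give vertex $v\in\{1,\ldots,m\}$ the code $\chi(v)=v+(2m+1)v^2$. The sum $\chi(u)+\chi(v)$ determines $u+v$ and $u^2+v^2$, and hence the unordered pair $u,v$. Put $Z=k\chi(m)$.

Define words by letting $W_0$ be empty and setting

$$W_j=W_{j-1}\ j^+\ W_{j-1}\ j^-\ W_{j-1}.$$

The word $W_k$ has length $L$. The letter at position $t$ has a *level* $j$ and a sign $\sigma_t=\pm1$. Let $T_j$ be the set of positions of level $j$, and put

$$a_t=\sigma_t(z_t-z_{t-1}),\qquad A_j=\sum_{t\in T_j}a_t,\qquad V_j=|T_j|\sum_{t\in T_j}a_t^2-A_j^2.$$

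Call level $j$ *consistent* if all $a_t$ with $t\in T_j$ have a common value $r_j$. The number $V_j$ is the sum of $(a_t-a_{t'})^2$ over unordered pairs in $T_j$. It is $0$ if level $j$ is consistent and at least 1 otherwise. If levels $1,\ldots,i$ are consistent, the register $z$ has the same value before and after each copy of $W_i$.

Let $i<j$ and $u\in T_j$. One copy of $W_i$ ends just before position $u$, and another begins just after it. Let $t$ and $t'$ be the positions of the letter $i^+$ in these two copies; they depend on $u$ and $i$. Define

$$C_{ij}=|T_i|\sum_{u\in T_j}\sigma_u\bigl(a_{t'}z_{t'-1}-a_tz_{t-1}\bigr).$$

If levels $1,\ldots,i$ are consistent, then $a_t=a_{t'}=r_i$, $z_{t-1}=z_{u-1}$, and $z_{t'-1}=z_u$. Each summand is then $r_ia_u$, so $C_{ij}=A_iA_j$. For every sequence, $|C_{ij}-A_iA_j|\le3L^2Z^2$.

Put $B=3k^2L^2Z^2+1$ and define

$$Q=\sum_jB^{2(k-j)}|T_j|\sum_{t\in T_j}a_t^2+2\sum_{i<j}B^{2k-i-j}C_{ij}-\Bigl(\sum_jB^{k-j}A_j\Bigr)^2.$$

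This has the form of Equation 4, because $a_t^2$ and $a_tz_{t-1}$ are quadratic forms in $z_{t-1}$ and $z_t$. Expanding the square gives

$$Q=\sum_jB^{2(k-j)}V_j+2\sum_{i<j}B^{2k-i-j}(C_{ij}-A_iA_j).$$

If all levels are consistent, then $Q=0$. Otherwise let $j_0$ be the lowest inconsistent level. In the second sum, the terms with $i<j_0$ vanish, and all others have $i+j\ge2j_0+1$. Hence

$$Q\ge B^{2(k-j_0)}-3k^2L^2Z^2B^{2(k-j_0)-1}>0.$$

For a consistent sequence with $z_0=0$, the register holds $r_j$ at position $3^{j-1}$. For $i<j$, it holds $r_i+r_j$ at position $3^{j-1}+3^{i-1}$. Obtain $F$ by adding 1 to $Q$ for each of the following conditions that fails:

- $z_0=0$;
- for each $j$, the entry at position $3^{j-1}$ is the code of a vertex;
- for each $i<j$, the entry at position $3^{j-1}+3^{i-1}$ is the sum of the codes of two adjacent vertices.

Each condition concerns one entry, so $F$ has the required form. A zero of $F$ gives $k$ pairwise adjacent vertices. Conversely, take the codes of a clique as $r_1,\ldots,r_k$, and form the consistent sequence with $z_0=0$. Each entry is the sum of a subset of these codes, so it lies in $\{0,\ldots,Z\}$, and $F=0$. All coefficients have $O(k\log B)$ bits. □

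### 4.3 Realizing the Function in a Binary Chain

We use one block of strongly correlated targets for each entry of the sequence. A good explanation mentions exactly one target from each block, and the position of that target encodes the entry.

**Theorem 3.** *The $k$-Clique problem on graphs with $m$ vertices reduces in time $2^{O(k)}m^{O(1)}$ to the decision version of MRE on HMMs with binary targets, binary sensors, and positive time-varying tables.*

*Proof.* Take $F$ from Lemma 6. Put $\ell=L+1$ and $g_0=g_{L+1}=0$. The targets are $X_{t,z}$ for $0\le t\le L$ and $0\le z\le Z$, arranged in a chain in lexicographic order. The targets with first index $t$ form *block* $t$.

Let $\Lambda$ be the maximum of $2^\ell$, the number of targets, and all $|f_t(z)|$, $|g_t|$, $|h_t|$. Put $\varepsilon=\Lambda^{-C}$ and $\rho=1-\varepsilon$, where $C$ is a sufficiently large absolute integer constant. We write $O_\Lambda(\varepsilon^j)$ for a quantity of absolute value at most $\Lambda^{C_0}\varepsilon^j$, where $C_0$ is an absolute constant that does not depend on $C$.

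*The prior and the costs.* Define

$$y_{t,z}=-2\varepsilon^3h_tz+2\varepsilon^4\bigl(g_t(\rho^z-1)+g_{t+1}\rho^{-z}\bigr)+2\varepsilon^6f_t(z)-\varepsilon^6/\ell,$$

$$\pi_{t,z}=\tfrac12\bigl(1+y_{t,z}+\tfrac12y_{t,z}^2\bigr),\qquad w_{t,z}=\frac{2^\ell-1}{\ell}+2^{\ell+1}\varepsilon^3h_tz.$$

Then $\pi_{t,z}=\frac12+O_\Lambda(\varepsilon^3)$, $\ln(2\pi_{t,z})=y_{t,z}+O_\Lambda(\varepsilon^9)$, and $w_{t,z}>0$.

The first target equals 1 with probability $\pi_{0,0}$. For consecutive targets $X,X'$ with associated numbers $\pi,\pi'$, set

$$p(X'=1\mid X=x)=\pi'+\beta(x-\pi).$$

Here $\beta=\rho$ inside a block, and $\beta=-2\varepsilon^4g_t\rho^{-Z}$ on the arc from block $t-1$ to block $t$. The probability of changing state is $\varepsilon/2+O_\Lambda(\varepsilon^3)$ inside a block and $\frac12+O_\Lambda(\varepsilon^3)$ between blocks. So all table entries lie strictly between 0 and 1.

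By induction, $p(X_{t,z}=1)=\pi_{t,z}$. For any target $X$ and any later target $X'$, induction also gives

$$p(X'=1\mid X=1)=\pi'+(1-\pi)\prod\beta,\tag{5}$$

where the product is over the arcs between them. Call a set of targets a *transversal* if it has exactly one member in each block.

*Sets that are not transversals.* Suppose that a nonempty set $S$ meets $j$ blocks and is not a transversal. The probability in Equation 5 is $1+O_\Lambda(\varepsilon)$ for targets in the same block, and $\frac12+O_\Lambda(\varepsilon^3)$ otherwise. Thus

$$\Psi(S)=2^{-j}\Bigl(1+|S|\,\frac{2^\ell-1}{\ell}\Bigr)+O_\Lambda(\varepsilon).$$

By strict convexity, $2^j\le1+j(2^\ell-1)/\ell$ for $1\le j\le\ell$, with equality only if $j=\ell$. We have $|S|\ge j$, and $|S|>j$ if $j=\ell$. The expression in parentheses therefore exceeds $2^j$. It is a multiple of $1/\ell$, so

$$\Psi(S)\ge1+\frac1{\ell2^\ell}+O_\Lambda(\varepsilon)\ge1+\frac{\varepsilon^6}2.$$

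*Transversals.* Let $S=\{X_{t,z_t}:0\le t\le L\}$ and $s=\sum_th_tz_t$. Between the members of $S$ in blocks $t-1$ and $t$, the product in Equation 5 equals $-2\varepsilon^4g_t\rho^{z_t-z_{t-1}}$. Since $(1-\pi)/\pi'=1+O_\Lambda(\varepsilon^3)$, we obtain

$$\ln\bigl(2^\ell p(S)\bigr)=\sum_{t=0}^Ly_{t,z_t}-2\varepsilon^4\sum_{t=1}^Lg_t\rho^{z_t-z_{t-1}}+O_\Lambda(\varepsilon^7).$$

After substituting for $y_{t,z_t}$, the terms that contain some $g_t$ add up to

$$2\varepsilon^4\sum_{t=1}^Lg_t\,(1-\rho^{z_t})(\rho^{-z_{t-1}}-1)=2\varepsilon^6\sum_{t=1}^Lg_tz_{t-1}z_t+O_\Lambda(\varepsilon^7).$$

The other terms add up to $-2\varepsilon^3s+2\varepsilon^6\sum_tf_t(z_t)-\varepsilon^6$. The costs satisfy $1+w(S)=2^\ell(1+2\varepsilon^3s)$, so

$$\ln\bigl(2^{-\ell}(1+w(S))\bigr)=2\varepsilon^3s-2\varepsilon^6s^2+O_\Lambda(\varepsilon^9).$$

On adding the two logarithms, the terms linear in $s$ cancel, and

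$$\ln\Psi(S)=\varepsilon^6\bigl(2F(\mathbf z)-1\bigr)+O_\Lambda(\varepsilon^7).$$

The function $F$ takes nonnegative integer values. Hence $\Psi(S)\le1-\varepsilon^6/2$ if $F(\mathbf z)=0$, and $\Psi(S)\ge1+\varepsilon^6/2$ otherwise.

Lemma 5 with $\eta=\varepsilon^6/2$ completes the reduction. There are $\ell(Z+1)$ targets, and all numbers have length polynomial in $Z$ and $\log\Lambda$. The total time is $2^{O(k)}m^{O(1)}$. □

**Corollary 4.** *Consider exact MRE on the HMMs of Theorem 3.*

1. *A polynomial algorithm would imply FPT = W[1].*
2. *An algorithm with running time $N^{o(\log N)}$ would detect cliques of size $\lceil\log_2m\rceil$ in time $m^{o(\log m)}$.*
3. *For fixed $0<\delta\le1$, an algorithm with running time $2^{O((\log N)^{2-\delta})}$ would solve 3-SAT with $\mu$ clauses in time $2^{O(\mu^{1-\delta/2})}$.*

*Proof.* The first claim holds because $k$-Clique is W[1]-complete (Downey & Fellows, 1995). For the second, $N=m^{O(1)}$ when $k=\lceil\log_2m\rceil$.

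For the third, split the clauses into $k=\lceil\sqrt\mu\rceil$ groups of at most $k$ clauses. Create a vertex for each group and each satisfying assignment of that group's variables. Join compatible assignments from different groups. The graph has at most $k8^k$ vertices, and it has a $k$-clique exactly when the formula is satisfiable. Theorem 3 gives an instance with $\log N=O(\sqrt\mu)$. □

We do not appeal to the Exponential Time Hypothesis, because subexponential algorithms for satisfiability have recently been reported (see Kundu, Panolan, Saurabh, Xue, & Zehavi, 2026). The running times quoted there have the form $2^{\mu^{1-o(1)}}$, which is far above the bound in the third claim.

## 5. A Trichotomy for Blanket Graphs

It remains to consider networks of unbounded blanket width. The simplest of these have a star as their blanket graph.

### 5.1 Stars

The next reduction is in the spirit of de Campos's (2011) hardness results for MAP in simple trees. In MAP the input says which variables are summed out. Here the score must make that choice.

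**Theorem 5.** *The decision version of MRE is NP-hard when the network is a forest of binary variables, each target has one sensor, there are no other nodes, and the blanket graph is a star together with an isolated vertex.*

*Proof.* We reduce from Subset Sum, which asks whether some subset of the positive integers $a_1,\ldots,a_r$ sums to a positive integer $b$. Put $\Lambda=1+b+\sum_ia_i$. Choose $\varepsilon=\Lambda^{-C}$ and use $O_\Lambda$ as before.

The targets are a root $Y$, its children $X_1,\ldots,X_r$, and an independent variable $X_0$. Their tables are given by

$$p(Y=1)=\tfrac34,\qquad p(X_0=1)=\tfrac12\bigl(1+\varepsilon^2(b^2-\tfrac12)\bigr),$$

$$p(X_i=1\mid Y=1)=1-\varepsilon^3,\qquad p(X_i=1\mid Y=0)=1-4\varepsilon a_i+8\varepsilon^2a_i^2.$$

The costs are $w_Y=3$, $w_0=1$, and $w_i=2\varepsilon a_i-4\varepsilon^2ba_i$ for $i\ge1$.

If $Y\in S$, then $\Psi(S)\ge\frac32+O_\Lambda(\varepsilon)$. Otherwise let $I$ be the set of children of $Y$ in $S$, and let $A$ be the sum of their numbers $a_i$. The probability that all members of $I$ equal 1 is

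$$\tfrac34+\tfrac14\exp(-4\varepsilon A)+O_\Lambda(\varepsilon^3)=1-\varepsilon A+2\varepsilon^2A^2+O_\Lambda(\varepsilon^3).$$

If $X_0\notin S$, then $A\ge1$ and $\Psi(S)=1+\varepsilon A+O_\Lambda(\varepsilon^2)$. If $X_0\in S$, then

$$\begin{aligned}\Psi(S)&=\bigl(1+\varepsilon^2(b^2-\tfrac12)\bigr)\bigl(1-\varepsilon A+2\varepsilon^2A^2\bigr)\bigl(1+\varepsilon A-2\varepsilon^2bA\bigr)+O_\Lambda(\varepsilon^3)\\&=1+\varepsilon^2\bigl((A-b)^2-\tfrac12\bigr)+O_\Lambda(\varepsilon^3).\end{aligned}$$

So some $S$ has $\Psi(S)\le1-\varepsilon^2/4$ if a subset sums to $b$. Otherwise every nonempty $S$ has $\Psi(S)\ge1+\varepsilon^2/4$. Apply Lemma 5. □

### 5.2 Minor-Closed Classes

A class of graphs is *minor-closed* if it is closed under deleting vertices, deleting edges, and contracting edges.

**Theorem 6.** *Fix a minor-closed class $\mathcal G$ and an integer $t\ge1$. Consider exact MRE on networks whose moral graph has treewidth at most $t$ and whose blanket graph belongs to $\mathcal G$.*

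1. *If $\mathcal G$ omits some star and some path, MRE is solvable in polynomial time.*
2. *If $\mathcal G$ omits some star and contains all paths, MRE is solvable in time $N^{O(\log N)}$, and all three statements of Corollary 4 apply.*
3. *If $\mathcal G$ contains all stars, the decision version of MRE is NP-complete.*

*The hardness statements hold even when all variables are binary and the minimal target blankets are disjoint singletons.*

*Proof.* Inference takes polynomial time, so the decision version is in NP.

Suppose that $\mathcal G$ omits the star with $r$ leaves. A connected set with a blanket of size at least $r$ would give that star as a minor, so $\kappa\le r$. Theorem 1 then gives time $N^{O(\log N)}$. If $\mathcal G$ also omits a path, the components of $H$ have bounded degree and bounded diameter. They have bounded size, and Theorem 1 gives polynomial time.

If $\mathcal G$ contains all paths, it admits the instances of Theorem 3. If it contains all stars, it also contains every star with an added isolated vertex, so it admits the instances of Theorem 5. In both families the moral graph is a forest, and the blanket of each sensor is its parent. □

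## 6. Discussions and Conclusions

Small and disjoint target blankets make the upper bound of Zhu and Yuan (2016) cheap to compute, but they do not determine the complexity of MRE. Independent sensor–target pairs, HMMs, and stars with sensors all have the same singleton blankets, and they fall into the three different cases of Theorem 6. The cases are distinguished by the size of the connected groups of targets and by how large a blanket can become after pruning.

Theorem 1 also gives an exact way to use a decomposition. Each independent part of a network is summarized by a convex polygon, and the parts are combined by Minkowski addition. No relaxation is involved.

The lower bound for HMMs comes from pruning itself. If explanations had to instantiate every target, the trellis would have $d$ nodes per layer. Halving it as in Equation 3 would need only $d$ choices of midpoint, and the polygon would have polynomially many vertices for fixed $d$. Pruning adds arcs that skip positions, and these let two hidden states simulate a wide graph.

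Our results are worst-case statements about exact inference, and we report no experiments. Both reductions use very small differences between scores, so they do not rule out good approximations. The HMM reduction also uses tables that vary along the chain. Whether MRE is polynomial for HMMs with time-invariant tables and a fixed number of hidden states remains open.

## References

Ben-Or, M., & Cleve, R. (1992). Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, *21*(1), 54–58.

Carstensen, P. J. (1983). *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. Ph.D. thesis, University of Michigan.

de Campos, C. P. (2011). New complexity results for MAP in Bayesian networks. In *Proceedings of the 22nd International Joint Conference on Artificial Intelligence*, pp. 2100–2106.

Downey, R. G., & Fellows, M. R. (1995). Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, *141*, 109–131.

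Gajjar, K., & Radhakrishnan, J. (2019). Parametric shortest paths in planar graphs. In *Proceedings of the 60th IEEE Symposium on Foundations of Computer Science*. arXiv:1811.05115.

Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization*. Ph.D. thesis, University of California, Berkeley.

Kleitman, D. J., & West, D. B. (1991). Spanning trees with many leaves. *SIAM Journal on Discrete Mathematics*, *4*(1), 99–106.

Koller, D., & Friedman, N. (2009). *Probabilistic Graphical Models: Principles and Techniques*. MIT Press.

Kundu, M., Panolan, F., Saurabh, S., Xue, J., & Zehavi, M. (2026). After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.

Mulmuley, K., & Shah, P. (2001). A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, *63*(2), 253–267.

Nikolova, E., Kelner, J. A., Brand, M., & Mitzenmacher, M. (2006). Stochastic shortest paths via quasi-convex maximization. In *Proceedings of the 14th European Symposium on Algorithms*, pp. 552–563.

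Viterbi, A. J. (1967). Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Transactions on Information Theory*, *13*(2), 260–269.

Yuan, C., Lim, H., & Littman, M. L. (2011a). Most relevant explanation: Computational complexity and approximation methods. *Annals of Mathematics and Artificial Intelligence*, *61*, 159–183.

Yuan, C., Lim, H., & Lu, T.-C. (2011b). Most relevant explanation in Bayesian networks. *Journal of Artificial Intelligence Research*, *42*, 309–352.

Zhu, X., & Yuan, C. (2015). Hierarchical beam search for solving most relevant explanation in Bayesian networks. In *Proceedings of the 28th International Florida Artificial Intelligence Research Society Conference*.

Zhu, X., & Yuan, C. (2016). Exact algorithms for MRE inference. *Journal of Artificial Intelligence Research*, *55*, 653–683.
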